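# A Square-Root Law for the Secrecy of Stateless Radioactive Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark is radioactive if its owner can still find it after a model is retrained on the marked data. We ask how well such a watermark can be hidden from someone without the key. We consider all *stateless* watermarks, whose rows are independent given the key. We measure a learner on $n$ rows by a bound $M\ge1$ on its **leakage**, the total $\chi^2$ effect of individual clean rows on its output.

We prove that if the watermark changes the learner's output by $\eta$ in total variation, then a keyless test with access to clean rows exposes it from $O(n\sqrt M/\eta^2)$ marked rows. The bound does not depend on the dimension of the data, the size of the model or the design of the watermark. It is optimal up to a constant factor in the worst case over learners. For $\varepsilon$-differentially private learners with $n^{-1/2}\le\varepsilon\le1$, the worst-case threshold is $\Theta(\varepsilon n^{3/2}/\eta^2)$.

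The test runs in polynomial time when the learner's one-row likelihood ratios can be sampled and evaluated efficiently. For such learners, the bound therefore also limits watermarks whose secrecy rests on cryptography.

## 1 Introduction

Owners of generated data use watermarks to recognize it after release. A recipient can try to shed the watermark by training a new generative model on the data and publishing fresh samples. RaMark [1] counters this retraining attack by placing a keyed sinusoidal dependency in the distribution of the rows, where a learner will pick it up. Such a watermark is called **radioactive** [2, 3].

This design asks for two things at once. A learner that has no key must absorb the signal, and an adversary who has no key should be unable to identify it. These demands pull against each other, because the adversary can run the learner too. They are not plainly contradictory, since the learner may carry the signal in a form that only the key can read. This leaves a basic question:

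> If a watermark survives retraining on $n$ rows, how many rows can its owner release before the watermark can be detected without the key?

We answer it for stateless watermarks, a class that includes RaMark. The answer is governed by the leakage $M$ of the learner, defined in Section 3.1. A leakage of order $p$ corresponds to a generator with $p$ well-estimated parameters that regenerates a table of the original size. Our contributions are as follows.

First, we give a keyless test that exposes **every** stateless watermark that changes the learner's output by $\eta$ (Theorem 1). It uses $O(n\sqrt M/\eta^2)$ marked rows, together with clean rows for comparison. The learner may be an arbitrary nonlinear algorithm, and its leakage needs to be bounded only on average and only on clean data. The test is efficient when the learner's one-row likelihood ratios are.

Second, we show that this number of rows is necessary for some learner at every leakage level $M\ge1$ (Theorem 2). For constant $\eta$, the owner reads the watermark from $n$ rows, so the key is worth a factor of order $\sqrt M$ at best. For differentially private learners with constant $\varepsilon$, this gives the exact worst-case exponent $3/2$.

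Last, we bound the leakage of private learners, noisy stochastic gradient descent, and stable generators (Section 5). We deduce that a computationally undetectable stateless watermark cannot survive a learner with polynomial leakage and efficient likelihood ratios. An example shows that the efficiency condition is needed.

**Why is the square root hard to reach?** Replacing the training rows one at a time reduces the problem to detecting a shift of size $1/n$ in features of squared norm $M/n$. A direct test needs $nM$ rows for this. To do better, one must ignore the shifts that are hidden by the sampling noise of the other rows. For a nonlinear learner, those same rows determine which shifts are hidden, so the argument appears circular. In addition, the learner may be unstable on marked tables that are too rare for the test to see. Lemma A.1 resolves both problems by averaging over a larger pool of rows.

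**Paper organization.** Section 2 discusses earlier work, and Section 3 describes the test. Section 4 gives the threat model and the main theorems. Section 5 applies them to specific learners, and Section 6 concludes. The main proofs are in Appendix A.

## 2 Related Work

*Radioactive watermarks* have been developed for images [2], language models [3–6] and tables [1]. The analysis in [1] bounds the change in one spectral statistic when the distribution moves in Wasserstein distance. It does not address keyless detection. Information-theoretic limits on keyed detection are studied in [7], and limits on preventing distillation in [8].

*Undetectable watermarks* were defined and constructed by Christ, Gunn and Zamir [9]. Keyless attacks are known for particular schemes [10, 11]. Our test is built from the learner and uses nothing about the scheme.

*Distribution testing* supplies two ingredients. Our lower bound uses Paninski's construction [12]. Our statistic is a covariance-regularized kernel statistic [13, 14], related to the flattening method of [15]. Those analyses concern a fixed kernel or a finite domain, and do not control the output of an algorithm trained on $n$ rows. Bun, Desai and Ferreira Pinto [16] test against a class of distinguishers, with bounds in terms of its VC dimension or Rademacher complexity. Our distinguishers are arbitrary functions of a learner's output, and neither quantity is assumed bounded.

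*Privacy and stability* give the closest general tools. Local privacy is equivalent to statistical queries [17], private algorithms become replicable at a roughly quadratic cost in samples [18], and privacy limits the effect of a few poisoned rows [19]. Using the other rows as noise is also the idea behind amplification by shuffling [20]. To our knowledge, no subquadratic bound was known for testing whether a change of source affects an arbitrary private algorithm.

## 3 The Exposure Test

The test has **two modules**. The first uses the learner to turn each row into a feature vector. The second compares the features of clean and suspect rows.

### 3.1 Learners and Leakage

All spaces are standard Borel and all maps are measurable. A **learner** $W$ is a randomized map from $n$ rows to an output, such as a model or a regenerated table. We assume that $W$ is invariant under permutations of its rows. Shuffling the input enforces this and does not change the output law on i.i.d. data.

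Let $P$ be the clean distribution and $Q$ a suspect one. The **imprint** of $Q$ is
$$\Delta_W(P,Q)=\mathrm{TV}\big(W(P^n),W(Q^n)\big).$$

A **context** $s$ is a list of $n-1$ rows. An **accountant** for $W$ assigns to each context a probability measure $\pi_s$, a Markov kernel $K_s$ into the output space, and a function $L_s(\omega,x)\ge0$. We require that, for every row $x$ and output event $E$,
$$\int K_s(E\mid\omega)\,L_s(\omega,x)\,\pi_s(d\omega)\le W(E\mid s,x).\tag{1}$$
In the basic example, $\omega$ is the output of training on $s$ alone, and $L_s$ is the likelihood ratio caused by adding $x$. The definition also lets $\omega$ contain the shuffle, other coins, or a training trajectory. The inequality allows rare outcomes to be left out.

The accountant has **leakage $(M,\delta)$ on $P$** if
$$n\,\mathbb E\,(L_s(\omega,x)-1)^2\le M,\qquad n\,\mathbb E\,(1-L_s(\omega,x))\le\delta,\tag{2}$$
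where $(s,x)\sim P^n$ and $\omega\sim\pi_s$. When (1) is an equality, we may take $\delta=0$. The leakage is **uniform** if the first bound holds conditionally on almost every $(s,x)$.

### 3.2 Mapping Rows to Features

Fix $M\ge1$, an accuracy $\rho\in(0,1]$, and a large absolute constant $A$. Put
$$B=AM/\rho,\qquad N=\lceil An\sqrt M/\rho^2\rceil,\qquad N_0=\lceil4nB\rceil .$$
If the leakage is uniform, use $N_0=\lceil4M\rceil$ instead. Replace $L$ by $\min\{L,1+B\}$, which preserves (1).

A **pool** $U$ consists of $N$ independent rows from $P$ and $N$ independent rows from $Q$. Given $U$, draw a triple $(J,S,\omega)$ as follows:

- $J$ is uniform on $\{0,\dots,n-1\}$;
- $S$ consists of $n-1-J$ clean rows and $J$ suspect rows, sampled from the pool without replacement;
- $\omega\sim\pi_S$.

Call the law of this triple $\Pi_U$. In the Hilbert space $L^2(\Pi_U)$, define
$$\Phi(x)=L_S(\omega,x)-1,\qquad r(x)=-\mathbb E_{\Pi_U}\Phi(x)\in[0,1].$$
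We damp large features and record the cost of doing so:
$$\theta(x)=\Big(1-\frac{\|\Phi(x)\|^2}{B}\Big)_+,\quad \varphi(x)=\theta(x)\Phi(x),\quad a(x)=\min\Big\{1,\ r(x)+\frac{\|\Phi(x)\|^2}{B}\Big\}.$$
In particular, $\|\varphi(x)\|^2\le Ba(x)\le B$.

### 3.3 Comparing the Features

**Algorithm 1 (one round).** Each step uses fresh rows.

1. Draw a pool $U$.
2. Average $a$ over $N$ clean rows, and separately over $N$ suspect rows. Reject if either average exceeds $\rho/(2n)$.
3. From $N_0$ pairs of clean rows, form $\zeta_i=\varphi(x_i)-\varphi(x_i')$ and
$$\Gamma=\Big(I+\frac n{N_0}\sum_i\zeta_i\otimes\zeta_i\Big)^{-1}.$$
4. Form two independent averages $D,D'$, each of $N$ terms $\varphi(z)-\varphi(x)$ with $z\sim Q$ and $x\sim P$. Reject if $Z=n^2\langle D,\Gamma D'\rangle$ satisfies $|Z|>\rho^2/16$.

Step 2 catches sources on which the learner becomes unstable. Step 3 discounts directions in which clean rows already fluctuate. The full test repeats the round and thresholds the fraction of rejections.

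## 4 Secrecy of Radioactive Watermarks

### 4.1 Adversary's Goal and Threat Model

A **stateless watermark** draws a key $k$ and releases independent rows from a distribution $Q_k$. The owner later sees the output of $W$ and decides whether it was trained on marked or clean rows. With the key and unlimited computation, the best difference between the owner's true and false positive rates is $\Delta_W(P,Q_k)$. We call its average over $k$ the **radioactivity** of the watermark.

The adversary wants to decide whether a source is marked. It has an accountant for its own learner and can obtain clean rows. It knows neither the key nor the scheme. Clean rows are available in the standard definition of undetectability [9], although the threat model of [1] withholds the original table.

### 4.2 Secrecy Analysis

**Theorem 1 (Exposure).** *There are absolute constants $c,C>0$ with the following property. Let $W$ be a learner on $n$ rows with an accountant, and let $M\ge1$, $\eta\in(0,1]$ and $\beta\in(0,1/2)$. There is a test, depending only on the accountant and these parameters, that draws at most*
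$$N^*=C\,\frac{n\sqrt M}{\eta^2}\log\frac1\beta$$
*rows from $Q$ and at most $N^*+C(nM/\eta)\log(1/\beta)$ rows from $P$, and satisfies:*

*(a) If $Q=P$ and the leakage on $P$ is $(M,c\eta)$, it accepts with probability at least $1-\beta$.*

*(b) For all $P,Q$ with $\Delta_W(P,Q)\ge\eta$, it rejects with probability at least $1-\beta$.*

*If the leakage in (a) is uniform, then $N^*+CM\log(1/\beta)$ rows from $P$ suffice. The test uses $\mathrm{poly}(n,M,1/\eta,\log(1/\beta))$ arithmetic operations, samples from the measures $\pi_s$, and evaluations of $L_s$.*

Part (b) assumes nothing about the watermark or about the learner's stability on marked data. The next theorem shows that the number of marked rows cannot be improved for constant $\beta$.

**Theorem 2 (Matching watermarks).** *There is an absolute constant $c'>0$ such that the following holds for every atomless $P$.*

*(a) Let $n\ge400$, $M\ge1$ and $0<\eta\le0.9$. Define $\varepsilon$ by $4n\sinh^2(\varepsilon/2)=M$. There is a learner with uniform leakage $(M,0)$ that is $\varepsilon$-differentially private under addition or removal of a row. There is also a stateless watermark with $\Delta_W(P,Q_k)\ge\eta$ for every key, and*
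$$\mathrm{TV}\big(\mathbb E_kQ_k^N,\,P^N\big)\le1/5\qquad\text{for all }N\le c'n\sqrt M/\eta^2 .$$

*(b) Let $n\ge40000$, and let $d$ be an integer with $1\le d\le n/100$. There is a histogram generator that outputs only $n$ regenerated rows and has uniform leakage $(4d,0)$. There is also a stateless watermark with $\Delta_W(P,Q_k)\ge0.9$ for every key, which satisfies the same total variation bound for all $N\le c'n\sqrt d$.*

**Remark 1 (The value of the key).** For constant $\eta$, the owner can detect the watermark from $n$ rows by running $W$. An outsider needs at most order $\sqrt M$ times as many. A longer key or a more elaborate embedding cannot enlarge this factor. Theorem 2 attains it for particular learners, and other learners with the same leakage may permit less secrecy.

**Remark 2 (Certifying a source).** Except with probability $\beta$, the test does not accept a source whose imprint is at least $\eta$. It therefore screens against any effect of an i.i.d. source on the trained model, including poisoning, without knowing what effect to look for. It does not recover a key or remove a watermark.

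**Remark 3 (State).** The theorems concern rows that are independent given a reusable key. An owner who stores each released table can instead trace its sampling noise, as in membership inference [21]. That strategy is outside our model.

## 5 Applications to Specific Learners

Our results are theoretical, and we report no experiments. This section addresses three questions.

- **Q1:** What is the threshold for private retraining?
- **Q2:** What is the leakage of common training procedures?
- **Q3:** Can cryptography extend the secrecy of a radioactive watermark?

### 5.1 Differentially Private Learners

**Corollary 3.** *Let $W$ be $(\varepsilon,\delta_0)$-differentially private, under replacement or under addition and removal of a row. Suppose $\varepsilon\ge n^{-1/2}$ and $\delta_0\le c\eta/n$. Then*
$$O\big(n^{3/2}\sinh(\varepsilon/2)/\eta^2\big)$$
*suspect rows suffice to distinguish $Q=P$ from $\Delta_W(P,Q)\ge\eta$ with error $1/3$. If $\varepsilon\le\log n$, the same number of clean rows suffices. For $n\ge400$ and $\eta\le0.9$, the number of suspect rows is optimal in the worst case over these learners.*

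*Proof.* Let $\pi_s$ be the output law on $s$. For replacement privacy, first append a fixed row to $s$. Let $K_s$ be the identity. Let $L$ be the density of the absolutely continuous part of $W(\cdot\mid s,x)$ with respect to $\pi_s$, capped at $e^\varepsilon$.

The two directions of the privacy inequality give $\int(1-L)\,d\pi_s\le\delta_0$ and $\int(1-e^\varepsilon L)_+\,d\pi_s\le\delta_0$. With $\Lambda=4\sinh^2(\varepsilon/2)$,
$$(L-1)^2=(L-e^\varepsilon)(L-e^{-\varepsilon})+\Lambda L\le(1-e^\varepsilon L)_++\Lambda L.\tag{3}$$
So the leakage is uniform and equals at most $(n\Lambda+n\delta_0,\,n\delta_0)$. Since $n\Lambda\ge1$, Theorem 1 applies with $M=O(n\Lambda)$. If $\varepsilon\le\log n$, then $M=O(n\sqrt M)$. The lower bound is Theorem 2(a). ∎

### 5.2 Gradient Descent and Stable Generators

*Noisy stochastic gradient descent* [22] runs for $T$ steps. Each step includes each row with probability $q$, clips the gradients to norm $1$, and adds $\mathcal N(0,\sigma^2I)$ to their sum. Let $\omega$ record a run on $s$, including its batches and noisy sums, and let $\xi_t$ be its standardized noise. If $g_t(x)$ is the clipped gradient of $x$ along this run, then
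$$L_s(\omega,x)=\prod_{t=1}^T\Big(1-q+q\exp\Big(\frac{\langle g_t(x),\xi_t\rangle}{\sigma}-\frac{\|g_t(x)\|^2}{2\sigma^2}\Big)\Big).$$
Given the past, each factor has mean $1$ and second moment at most $1+q^2(e^{1/\sigma^2}-1)$, as in [23]. This accountant is efficient and has uniform leakage with $\delta=0$ and
$$M=n\Big[\big(1+q^2(e^{1/\sigma^2}-1)\big)^T-1\Big].$$
This holds for any architecture, even when the owner sees all the weights.

*A stable generator* fits a model $q_S$ and publishes $m$ independent rows from it. Compare the fits on $s$ and on $(s,x)$, made with the same coins. The product likelihood ratio of the $m$ rows gives
$$M=n\,\mathbb E\Big[\big(1+\chi^2(q_{s,x}\,\|\,q_s)\big)^m-1\Big],\qquad\delta=0,$$
whenever this is finite. Suppose that $\chi^2(q_{s,x}\|q_s)\le p/n^2$ almost surely on clean data, and that $mp\le n^2$. Then the leakage is uniform with
$$M\le2mp/n.\tag{4}$$
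For $m=n$, the threshold is $O(n\sqrt p)$ at constant $\eta$ and $p\ge1$. Theorem 2(b) shows that this order is attained.

The accountant is efficient for efficiently trained models with tractable sampling and likelihoods. For a diffusion sampler with Gaussian steps, it is efficient if $\omega$ and the $\chi^2$ divergence refer to the whole sampling path. Unstable training can make $M$ exponentially large, in which case Theorem 1 says little.

### 5.3 Cryptographic Secrecy

Let $\lambda$ be a security parameter. A watermark is **computationally undetectable** if no polynomial-time algorithm with sample access to $P$ distinguishes samples of $Q_k$, for a random key, from samples of $P$ with non-negligible advantage.

**Corollary 4.** *Suppose $W$ has a polynomial-time accountant with leakage $(M,\delta)$ on $P$, where $n$ and $M$ are polynomial in $\lambda$ and $\delta$ is negligible. Then every computationally undetectable stateless watermark has negligible radioactivity through $W$.*

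*Proof.* Otherwise the radioactivity is at least $2\eta$ for an inverse polynomial $\eta$ and infinitely many $\lambda$. For these $\lambda$, the imprint is at least $\eta$ with probability at least $\eta$ over the key. Theorem 1 with $\beta=\eta/4$ then has advantage at least $\eta(1-\beta)-\beta\ge\eta/2$. ∎

The accountant must be efficient, as an adaptation of the separation in [18] shows. Take a public Blum integer. Let $P$ be uniform on the quadratic residues, and let $Q$ be uniform on their negatives. These are indistinguishable under the quadratic residuosity assumption [24].

Let the learner choose a random row, multiply it by a random square, and negate it with probability $1/4$. On rows with Jacobi symbol $1$, this learner is $(2/n)$-differentially private under replacement. Its imprint is nevertheless $1/2$, and an owner who knows the factorization can read it.

## 6 Conclusion

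For stateless watermarks, surviving a learner of leakage $M$ limits secrecy to order $n\sqrt M$ rows against an adversary with clean reference data. This limit is attained for some learners. When one-row likelihood ratios are efficient and the leakage is polynomial, it also holds against cryptographic constructions.

Two questions remain open. One is to determine the threshold for each individual learner. The other is to find the fewest clean rows needed when the leakage is not uniform.

## A Appendix

Below, $C$ denotes an absolute constant that may change between lines and does not depend on $A$.

### A.1 Three Lemmas

The first lemma is the main step. It turns a statement about most pools into a statement about the two populations.

**Lemma A.1 (From pools to populations).** *Let $N\ge2n$, and let $G$ be a symmetric function of $n$ rows with values in $[0,1]$. Let $U$ and $(J,S)$ be as in Section 3.2. Let $\mathcal G$ be a set of pools of probability at least $3/4$, and let $h_U\in L^2(P)$ have mean zero. Assume that $\mathcal G$ and $h_U$ are invariant under permuting the clean rows and under permuting the suspect rows. Suppose that every $U\in\mathcal G$ satisfies*

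*(i) $\|h_U\|\le\rho/\sqrt n$;*

*(ii) $\mathbb E_{J,S}\big|\int G(S,x)\,(Q-P-h_UP)(dx)\big|\le4\rho/n$;*

*(iii) $\mathbb E_{J,S}\big[\mathrm{Var}_P\,G(S,\cdot)+\mathrm{Var}_Q\,G(S,\cdot)\big]\le V/n$.*

*Then, for an absolute constant $C_1\ge1$,*
$$\big|\mathbb E_{Q^n}G-\mathbb E_{P^n}G\big|\le C_1\Big(\rho+\frac{n(1+\sqrt V)}N\Big).$$

*Proof.* **Stage 1: Average over the pool.** Write the pool as $(x_1,\dots,x_N;z_1,\dots,z_N)$. For a list $T$ of at most $n$ of its rows, each labelled clean or suspect, define
$$p(T)=\Pr(U\in\mathcal G\mid T),\qquad H(T)=\mathbb E[\mathbf 1_{\mathcal G}\,h_U\mid T].$$
Both functions are symmetric within each label. The function $H(T)$ has $P$-mean zero and norm at most $\rho/\sqrt n$.

Suppose $|T|<n$, and reveal one more row $u$ with a given label. The increments of $p$ and $H$ have conditional mean zero, and
$$\mathbb E\big[(p(T,u)-p(T))^2\mid T\big]\le\frac2N,\qquad\mathbb E\big[\|H(T,u)-H(T)\|^2\mid T\big]\le\frac{2\rho^2}{nN}.\tag{5}$$
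To see this, note that at least $N/2$ rows with that label are unrevealed. Given $T$, the increments they would cause are identically distributed. They are the projections of $\mathbf 1_{\mathcal G}$, respectively $\mathbf 1_{\mathcal G}h_U$, onto mutually orthogonal subspaces. Bessel's inequality gives (5), for every value of $T$.

Summing the increments gives $\mathrm{Var}\,p(T)\le2n/N$. Since $\mathbb Ep(T)\ge3/4$, Chebyshev's inequality gives
$$\Pr\big(p(T)<2/3\big)\le Cn/N.\tag{6}$$

Define the hybrid tables and contexts
$$T_j=(x_1,\dots,x_{n-j};z_1,\dots,z_j),\qquad S_j=(x_1,\dots,x_{n-1-j};z_1,\dots,z_j).$$
Adding a clean row to $S_j$ gives $T_j$, and adding a suspect row gives $T_{j+1}$. Put
$$d_j=\int G(S_j,\cdot)\,d(Q-P),\qquad\sigma_j^2=\mathrm{Var}_P\,G(S_j,\cdot)+\mathrm{Var}_Q\,G(S_j,\cdot).$$
Multiply (ii) and (iii) by $\mathbf 1_{\mathcal G}$ and take expectations. By exchangeability, the random context with $J=j$ may be replaced by $S_j$. Conditioning on $S_j$ and using Jensen's inequality, we obtain
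$$\sum_{j<n}\mathbb E\big|p(S_j)d_j-\langle G(S_j,\cdot),H(S_j)\rangle_P\big|\le4\rho,\qquad\sum_{j<n}\mathbb E\big[p(S_j)\sigma_j^2\big]\le V.\tag{7}$$

**Stage 2: Sampling noise hides the reweighting.** Fix a smooth $\psi:[0,1]\to[0,1]$ that is $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. The function $w(t)=\psi(t)/t$, with $w(0)=0$, is Lipschitz and at most $3$. Put $f(T)=w(p(T))H(T)$. This has $P$-mean zero, and by (5),
$$\|f(T)\|\le\frac{3\rho}{\sqrt n},\qquad\mathbb E\|f(T,u)-f(T)\|^2\le\frac{C\rho^2}{nN}.\tag{8}$$

Fix $j<n$ and let $\ell=n-j$. Let $f_i$ be $f$ evaluated at $T_j$ with $x_i$ removed. Let $f_{ii'}$ be its value with both $x_i$ and $x_{i'}$ removed. By symmetry,
$$\mathbb E\langle G(S_j,\cdot),f(S_j)\rangle_P=\mathbb E\Big[G(T_j)\,\frac1\ell\sum_{i\le\ell}f_i(x_i)\Big].$$
For $i\ne i'$, we use a discrete form of the Skorokhod isometry:
$$\mathbb E\big[f_i(x_i)f_{i'}(x_{i'})\big]=\mathbb E\big[(f_i-f_{ii'})(x_i)\cdot(f_{i'}-f_{ii'})(x_{i'})\big].$$
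Indeed, each of the three additional terms on the right vanishes on integrating over $x_i$ or $x_{i'}$.

By Cauchy–Schwarz and (8), each cross term is at most $C\rho^2/(nN)$. Each diagonal term is at most $9\rho^2/n$. Since $\ell\le N$ and $|G|\le1$, it follows that
$$\big|\mathbb E\langle G(S_j,\cdot),f(S_j)\rangle_P\big|\le\frac{C\rho}{\sqrt{n\ell}}.$$
The sum of these bounds over $\ell=1,\dots,n$ is at most $C\rho$. Inserting the factor $w(p(S_j))\le3$ in the first inequality of (7) now gives
$$\sum_{j<n}\big|\mathbb E[\psi(p(S_j))\,d_j]\big|\le C\rho.\tag{9}$$

**Stage 3: Remove the cutoff.** Let $F_j=\mathbb E[\psi(p(T_j))G(T_j)]$. By (6), $F_0$ and $F_n$ are within $Cn/N$ of $\mathbb E_{P^n}G$ and $\mathbb E_{Q^n}G$, respectively.

The difference $F_{j+1}-F_j$ equals $\mathbb E[\psi(p(S_j))d_j]$ plus the difference of two terms of the form
$$\mathbb E\big[\big(\psi(p(S_j,u))-\psi(p(S_j))\big)\,G(S_j,u)\big],$$
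one with $u$ suspect and one with $u$ clean.

Expand $\psi$ to first order at $p(S_j)$. By (5), the remainder contributes at most $C/N$. The increment of $p$ has conditional mean zero, so the linear term is a conditional covariance. It contributes at most
$$\sqrt{2/N}\ \mathbb E\big[|\psi'(p(S_j))|\,\sigma_j\big].$$
Now $|\psi'(t)|\le C\sqrt t\,\mathbf 1\{t<2/3\}$. By Cauchy–Schwarz, (6) and (7), the linear terms sum to at most
$$\frac C{\sqrt N}\Big(\sum_j\Pr\big(p(S_j)<2/3\big)\Big)^{1/2}\Big(\sum_j\mathbb E\,p(S_j)\sigma_j^2\Big)^{1/2}\le\frac{Cn\sqrt V}N.$$
Telescoping $F_n-F_0$ and using (9) completes the proof. ∎

The next two lemmas control the statistic $Z$. They use standard moment and potential arguments.

**Lemma A.2 (Anti-concentration).** *Let $D,D'$ be independent averages of $N$ independent copies of a Hilbert-space vector $\xi$ with $\|\xi\|\le b$. Put $Z=\langle D,D'\rangle$ and $v=(\mathbb EZ^2)^{1/2}$. If $v\ge b^2/N^2$, then $\Pr(|Z|\ge v/2)\ge p_0$, where $p_0>0$ is an absolute constant.*

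*Proof.* Let $y=(\xi-\mathbb E\xi)/N$, so that $\|y\|\le b_0:=2b/N$. Let $\Theta=\mathbb E[D\otimes D]$. Then
$$v^2=\mathrm{tr}\,\Theta^2,\qquad\|\Theta\|\le v,\qquad N\,\mathbb E[y\otimes y]\preceq\Theta.$$
In particular, $\langle y,\Theta y\rangle\le vb_0^2$ and $N\,\mathbb E\langle y,\Theta y\rangle\le v^2$.

Expanding the fourth moment of a sum of independent centered vectors gives, for every bounded linear map $R$,
$$\mathbb E\|RD\|^4\le24\big[(\mathbb E\|RD\|^2)^2+N\,\mathbb E\|Ry\|^4\big].$$
Apply this with $R=\langle D',\cdot\rangle$ to get
$$\mathbb EZ^4\le24\big[\mathbb E\langle D',\Theta D'\rangle^2+N\,\mathbb E\langle D',y\rangle^4\big].$$
Applying it to $D'$, with $R=\Theta^{1/2}$ and with $R=\langle y,\cdot\rangle$, gives
$$\mathbb E\langle D',\Theta D'\rangle^2\le24(v^4+v^3b_0^2),\qquad N\,\mathbb E\langle D',y\rangle^4\le24(vb_0^2+b_0^4)v^2.$$
Since $b_0^2\le4v$, we have $\mathbb EZ^4\le576\cdot25\,v^4$. The Paley–Zygmund inequality for $Z^2$ finishes the proof. ∎

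**Lemma A.3 (Empirical whitening).** *Let $\zeta_1,\dots,\zeta_{N_0}$ be i.i.d. with $\|\zeta_i\|^2\le N_0/n$ and $\Sigma=\mathbb E[\zeta_i\otimes\zeta_i]$. Define $\Gamma$ as in Algorithm 1. Then $\mathbb E\,\mathrm{tr}(\Gamma\Sigma\Gamma\Sigma)\le2\,\mathrm{tr}(\Sigma)/n$.*

*Proof.* Put $t=n/N_0$ and $\Gamma_k=(I+t\sum_{i\le k}\zeta_i\otimes\zeta_i)^{-1}$. Since $t\langle\zeta_{k+1},\Gamma_k\zeta_{k+1}\rangle\le1$, the Sherman–Morrison formula gives
$$\Gamma_k-\Gamma_{k+1}\succeq\tfrac t2\,\Gamma_k(\zeta_{k+1}\otimes\zeta_{k+1})\Gamma_k.$$
Using $\Gamma_k\succeq\Gamma$, we obtain
$$\mathbb E\,\mathrm{tr}\big(\Sigma(\Gamma_k-\Gamma_{k+1})\big)\ge\tfrac t2\,\mathbb E\,\mathrm{tr}(\Sigma\Gamma_k\Sigma\Gamma_k)\ge\tfrac t2\,\mathbb E\,\mathrm{tr}(\Sigma\Gamma\Sigma\Gamma).$$
Sum over $0\le k<N_0$. The left side sums to at most $\mathrm{tr}\,\Sigma$. ∎

### A.2 Proof of Theorem 1

Set $\rho=\eta/(4C_1)$ and $c=1/(4C_1A)$, where $A\ge32$ is fixed in Stage 4. For a pool $U$, define
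$$m=\mathbb E_Q\varphi-\mathbb E_P\varphi,\qquad\Sigma=2\,\mathrm{Cov}_P\,\varphi,\qquad v=(I+n\Sigma)^{-1}m.$$
Call $U$ **good** if
$$\mathbb E_Pa\le\rho/n,\qquad\mathbb E_Qa\le\rho/n,\qquad n^2\langle m,v\rangle\le\rho^2/2.$$
These conditions are invariant under permutations within each label.

**Stage 1: If most pools are good, the imprint is small.** Let $g$ be any function of the learner's output with values in $[0,1]$. Let $G$ be its expectation given the training table. We verify the hypotheses of Lemma A.1 with
$$h_U(x)=2n\langle\varphi(x)-\mathbb E_P\varphi,\,v\rangle.$$
Direct calculation gives
$$\int\varphi\,d(Q-P-h_UP)=m-n\Sigma v=v,\qquad n^2\langle m,v\rangle=n^2\|v\|^2+\tfrac n2\|h_U\|^2.$$
On a good pool, therefore, $\|v\|\le\rho/n$ and $\|h_U\|\le\rho/\sqrt n$. This proves (i).

Put $\gamma_s(\omega)=\int g\,dK_s(\cdot\mid\omega)\in[0,1]$ and $G_0(s)=\int\gamma_s\,d\pi_s$. By (1), the difference $G(s,x)-\int\gamma_sL_s\,d\pi_s$ lies between $0$ and $1-\int L_s\,d\pi_s$. Define $e_S(x)$ by
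$$G(S,x)-G_0(S)=\int\gamma_S(\omega)\,\varphi(x)(J,S,\omega)\,\pi_S(d\omega)+e_S(x).\tag{10}$$
Splitting the left side with weights $\theta(x)$ and $1-\theta(x)$ shows that
$$|e_S(x)|\le\theta(x)\Big(1-\int L_S\,d\pi_S\Big)+1-\theta(x).$$
Hence $|e_S(x)|\le1$ and $\mathbb E_{J,S}|e_S(x)|\le a(x)$.

Integrate (10) against $Q-P-h_UP$, which has total mass zero. On a good pool, the left side of (ii) is at most
$$\|v\|+\mathbb E_Qa+\mathbb E_Pa+\|h_U\|(\mathbb E_Pa)^{1/2}\le4\rho/n.$$
This proves (ii). Squaring (10) gives
$$\mathbb E_{J,S}\big(G(S,x)-G_0(S)\big)^2\le2\|\varphi(x)\|^2+2a(x)\le4Ba(x).$$
So (iii) holds with $V=8AM$.

If good pools have probability at least $3/4$, then Lemma A.1 and the choice of $N$ give, on taking the supremum over $g$,
$$\Delta_W(P,Q)\le C_1\big(\rho+\rho^2/A+3\rho^2/\sqrt A\big)<\eta.$$
Under the hypothesis of (b), a pool is therefore bad with probability more than $1/4$.

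**Stage 2: Bad pools are rejected.** Fix a bad pool. Suppose first that $\mathbb E_Pa$ or $\mathbb E_Qa$ exceeds $\rho/n$. Since $0\le a\le1$, Chebyshev's inequality shows that the corresponding average exceeds $3\rho/(4n)$ with probability at least $1-16n/(N\rho)\ge1/2$.

Otherwise $n^2\langle m,v\rangle>\rho^2/2$. We have $\mathbb E\langle v,\Gamma^{-1}v\rangle=\langle m,v\rangle$. By Markov's inequality, $\langle v,\Gamma^{-1}v\rangle\le2\langle m,v\rangle$ with probability at least $1/2$. On that event, Cauchy–Schwarz gives
$$\mathbb E[Z\mid U,\Gamma]=n^2\langle m,\Gamma m\rangle\ge\frac{n^2\langle m,v\rangle^2}{\langle v,\Gamma^{-1}v\rangle}>\frac{\rho^2}4.$$
Apply Lemma A.2 to $\xi=n\Gamma^{1/2}(\varphi(z)-\varphi(x))$. We may take $b^2=4n^2B$, and then $b^2/N^2\le4\rho^3/A\le\rho^2/4$. So $|Z|\ge\rho^2/8$ with conditional probability at least $p_0$.

Under (b), one round thus rejects with probability at least $p_0/8$.

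**Stage 3: Clean data are accepted.** Assume the hypothesis of (a). Every context then has law $P^{n-1}$.

Capping $L$ does not increase the first quantity in (2). Because $(L-1-B)_+\le(L-1)^2/B$, it increases the second by at most $M/B=\rho/A$. Averaging over the pool, we get
$$\mathbb E\,a\le\frac{3\rho}{An},\qquad\mathbb E\,\mathrm{tr}\,\Sigma\le\frac{2M}n.$$
By Markov's inequality, each average in Step 2 exceeds $\rho/(4n)$ with probability at most $12/A$.

We have $\|\zeta_i\|^2\le4B$ in general, and $\|\zeta_i\|^2\le4M/n$ under uniform leakage. So Lemma A.3 applies, given $U$, with either choice of $N_0$. The vectors $D,D'$ have conditional mean zero and covariance $\Sigma/N$. Therefore
$$\mathbb EZ^2=\frac{n^4}{N^2}\,\mathbb E\,\mathrm{tr}(\Gamma\Sigma\Gamma\Sigma)\le\frac{4n^2M}{N^2}\le\frac{4\rho^4}{A^2}.$$
Hence $\Pr(|Z|>\rho^2/32)\le4096/A^2$.

**Stage 4: Computation and repetition.** Choose $A$ so that $24/A+4096/A^2\le p_0/32$. Stages 2 and 3 leave margins of $\rho/(4n)$ and $\rho^2/32$ around the two thresholds. It suffices to compute the statistics to within these margins.

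Let $t=n/N_0$, and let $\mathbf K$ be the Gram matrix of the $\zeta_i$. Put $\mathbf d_i=\langle\zeta_i,D\rangle$ and $\mathbf d_i'=\langle\zeta_i,D'\rangle$. The Woodbury identity gives
$$Z=n^2\big(\langle D,D'\rangle-t\,\mathbf d^{\top}(I+t\mathbf K)^{-1}\mathbf d'\big).$$
So all the statistics are functions of the numbers $r(x)$ and $\langle\Phi(x),\Phi(x')\rangle$, for polynomially many rows. These numbers are $\Pi_U$-expectations of variables bounded by $B^2$.

Estimate them using one common set of independent draws from $\Pi_U$. The exact and estimated Gram matrices are both positive semidefinite. On such matrices, $(I+t\mathbf K)^{-1}$ has norm at most $1$ and is $t$-Lipschitz. The functions $\theta$ and $a$ are also Lipschitz in the estimated numbers. Thus each statistic changes by at most a polynomial multiple of the largest estimation error.

By Hoeffding's inequality, polynomially many draws achieve the required margins except with probability $p_0/32$. The resulting round rejects with probability at most $2p_0/32$ under (a), and at least $3p_0/32$ under (b).

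Repeat it $O(\log(1/\beta))$ times, and reject if the fraction of rejections exceeds $5p_0/64$. Each round uses $4N$ suspect rows and $4N+2N_0$ clean rows, which gives the stated counts. ∎

### A.3 Proof of Theorem 2

**The watermark.** Split the row space into $2d$ cells of equal $P$-mass, and arrange them in $d$ pairs. Let $u_i$ be $1$ on one cell of pair $i$, $-1$ on the other, and $0$ elsewhere. For a uniform key $k\in\{\pm1\}^d$ and $\tau=t/\sqrt n\le1$, put
$$F_k=\sum_ik_iu_i\in\{\pm1\},\qquad dQ_k=(1+\tau F_k)\,dP.$$
This is a square wave with a secret sign in each period. Paninski's calculation [12] gives
$$1+\chi^2\big(\mathbb E_kQ_k^N\,\|\,P^N\big)=\mathbb E_{k,k'}\Big(1+\frac{\tau^2\langle k,k'\rangle}d\Big)^N\le\exp\Big(\frac{N^2\tau^4}{2d}\Big).$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the total variation distance is at most $1/5$ whenever
$$N\le\frac{n\sqrt d}{2t^2}.\tag{11}$$
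Below, $Y_i$ denotes the sum of $u_i$ over the training rows.

**Part (a).** Take $d=\lceil M\rceil$. The learner releases $Y_i+\xi_i$ for $i\le d$, where the $\xi_i$ are independent integers with $\Pr(\xi_i=j)\propto e^{-\varepsilon|j|}$.

Adding a row shifts one coordinate by $1$, so the likelihood ratio takes only the values $e^{\pm\varepsilon}$. The learner is therefore $\varepsilon$-differentially private. By the identity in (3), its leakage is uniform and equals $(M,0)$. Also, $\mathrm{Var}\,\xi_i=2n/M$.

The owner computes $X=\sum_ik_i(Y_i+\xi_i)$. This is a sum of $n$ independent signs with mean $\tau$, plus independent centered noise. Its mean is $t\sqrt n$, and its variance is at most $n+2nd/M\le5n$. Clean data correspond to $t=0$.

If $\eta>1/25$, take $t=20$. By Chebyshev's inequality, thresholding at $10\sqrt n$ has each error probability at most $1/20$. So the imprint is at least $0.9$.

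If $\eta\le1/25$, take $t=25\eta\le1$. Let $g(y)$ be $y/(10\sqrt n)$ clipped to $[-1,1]$, and let $X'$ be $X$ with one sign omitted. For $0\le\tau\le n^{-1/2}$, we have $\mathbb EX'^2\le6n$, and so
$$\frac{d}{d\tau}\mathbb Eg(X)=\frac n2\,\mathbb E\big[g(X'+1)-g(X'-1)\big]\ge\frac{\sqrt n}{10}\Pr\big(|X'|\le9\sqrt n\big)\ge0.09\sqrt n.$$
The imprint is therefore at least $0.045t\ge\eta$.

In both cases $t\le500\eta$, and (11) proves (a).

**Part (b).** Let $\theta_i$ be $dY_i/n$ clipped to $[-1/2,1/2]$. The learner fits the density $1+\sum_i\theta_iu_i$ with respect to $P$ and outputs $n$ independent rows from it. We use the same formula for the fit on $n-1$ rows.

Adding a row changes one $\theta_i$ by at most $d/n$, and the density is at least $1/2$. So the $\chi^2$ divergence between the two fits is at most $2d/n^2$. By (4), the leakage is uniform and at most $(4d,0)$.

Take $t=20$, so that $\tau\le1/10$. Put $\kappa=n/d\ge100$, and let $\mathrm{cl}$ denote clipping to $[-\kappa/2,\kappa/2]$. The owner sums $F_k$ over the regenerated rows. Given the training table, this sum has variance at most $n$ and mean
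$$X=\sum_i\mathrm{cl}(k_iY_i).$$
Replacing one training row changes $X$ by at most $2$. By the Efron–Stein inequality, the owner's statistic has total variance at most $3n$. On clean data its mean is zero by symmetry.

Let $Y'$ be $k_1Y_1$ computed from $n-1$ rows. For $0\le\tau\le1/10$, we have $\mathbb EY'^2\le\kappa+\tau^2\kappa^2\le0.02\kappa^2$. Hence
$$\frac d{d\tau}\mathbb EX=\frac n2\,\mathbb E\big[\mathrm{cl}(Y'+1)-\mathrm{cl}(Y'-1)\big]\ge n\Pr\big(|Y'|\le0.49\kappa\big)\ge0.9n.$$
On marked data, the mean is therefore at least $18\sqrt n$. Thresholding at $9\sqrt n$ has each error probability at most $3/81$, so the imprint exceeds $0.9$. Together with (11), this proves (b). ∎
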